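\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\vol}{vol}

\title{Position-Aware Transformers Are Universal\\ for a Simple Reason}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers with Relative Positional Encoding (RPE) are not universal approximators in general. Luo et al.\ (2022) proved that two conditions on the attention module restore universality, already with two heads of size one and four hidden neurons per layer. Their proof goes through a surrogate network with hard attention and discontinuous activations, and imports its hardest steps from earlier work. We give a short, self-contained proof of the full theorem. It has one lemma: residual layers with a single ReLU neuron can perform an exact table lookup without any spare coordinate. Lookups turn tokens into sums of powers of three, a uniform attention layer adds these up, and a last lookup reads off the answer. The argument covers every sequence length and token dimension. It needs only one head, one neuron per layer, and two attention layers that differ from the identity.
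\end{abstract}

\section{Introduction}

A basic question about the Transformer \cite{vaswani} is which sequence-to-sequence functions it can approximate. With Absolute Positional Encoding (APE), Yun et al.\ \cite{yun} showed that it approximates every continuous function on a compact set in $L^p$. Luo et al.\ \cite{luo} observed that this fails for the usual forms of RPE, because an attention matrix whose rows sum to one keeps identical tokens identical. Their main positive result \cite[Theorem 3]{luo} says that universality returns under an \emph{attentive condition} and a \emph{position-aware condition}. That theorem is the subject of this paper.

The theorem is demanding because the network is so narrow. Tokens stay in their original space $\R^d$, possibly with $d=1$, and each residual feed-forward layer has four ReLU neurons. The proof in \cite{luo} follows \cite{yun,yunsparse}. It passes to a surrogate architecture, quantizes the input, injects positions, builds a contextual mapping from a long chain of selective shifts, memorizes the outputs, and finally approximates the surrogate by a real Transformer. Later work replaced the selective shifts by plain averaging \cite{sumformer,jiaoA,jiaoB}, but those constructions use extra coordinates or wide feed-forward layers, which the theorem does not allow.

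We show that the averaging approach fits in the narrowest architecture, and that one elementary lemma does the quantization, the encoding and the memorization. The construction is exact on a family of cubes that fills almost all of the domain. There is no surrogate network, no limit or separation estimate for the softmax, and no error to propagate through layers. The only fact from analysis that we need is that a continuous function on a compact set is bounded and uniformly continuous.

Section \ref{sec:pre} fixes the model, and Section \ref{sec:lookup} proves the lemma. Section \ref{sec:universal} states the theorem and applies it to concrete architectures, with complete proofs in Appendices \ref{app:thm} and \ref{app:prop}. Section \ref{sec:related} compares our argument with earlier ones and credits the ideas it borrows.

\section{Preliminary}
\label{sec:pre}

An input is a matrix $X\in\R^{n\times d}$ whose rows are called tokens. We write $[m]=\{1,\dots,m\}$, $e_1,\dots,e_d$ for the standard \emph{row} vectors of $\R^d$, and $\one\in\R^{n}$ for the all-one column.

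\paragraph{Transformer with general attention.}
We use the model of \cite[Section 4.1]{luo}, which has no normalization, with head size one. A block is an attention layer followed by a feed-forward layer:
\begin{align}
\mathrm{Attn}_{\mathrm U}(X)&=X+\sum_{h=1}^H A^h_{\mathrm U}(X)\,\bigl(XW_V^h+c_V^h\one\bigr)W_O^h, \label{eq:attn}\\
\mathrm{FFN}(X)&=X+\ReLU(XW_1+\one b)\,W_2. \label{eq:ffn}
\end{align}
Here $W_V^h\in\R^{d\times1}$, $c_V^h\in\R$, $W_O^h\in\R^{1\times d}$, $W_1\in\R^{d\times r}$, $b\in\R^{1\times r}$ and $W_2\in\R^{r\times d}$. Each map $A^h_{\mathrm U}:\R^{n\times d}\to\R^{n\times n}$ is chosen from a given parametrized family. The class of finite compositions of blocks is $\Omega_{\mathrm U}^{H,1,r}$. The biases $c_V^h$ and $b$ are suppressed in the main text of \cite{luo} and used in its appendix; we return to them in Section \ref{sec:thm}.

Zero output weights switch off a head or a hidden neuron. Hence $\Omega_{\mathrm U}^{1,1,1}\subseteq\Omega_{\mathrm U}^{2,1,4}$. For the same reason either layer of a block can be the identity, so we may compose layers in any order.

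\paragraph{Neurons.}
By a \emph{neuron} we mean a map of tokens of the form
\[
x\mapsto x+\ReLU(\langle a,x\rangle+b)\,w,\qquad a,w\in\R^d,\ b\in\R.
\]
Applying one neuron to every token is a layer \eqref{eq:ffn} with $r=1$. Translations are neurons, with $a=0$ and $b=1$.

\section{Narrow Residual Networks are Lookup Tables}
\label{sec:lookup}

The following lemma reads one coordinate of a token, erases it, and adds a vector that depends on what was read.

\begin{lemma}[Lookup]
\label{lem:lookup}
Let $j\in[d]$, let $J_1,\dots,J_N$ be pairwise disjoint compact intervals (single points are allowed), and let $y_1,\dots,y_N\in\R^d$. There is a composition $T$ of $2N+1$ neurons such that, for all $x\in\R^d$ and $k\in[N]$,
\[
x_j\in J_k\quad\Longrightarrow\quad T(x)=x-x_je_j+y_k .
\]
\end{lemma}

\begin{proof}
Number the intervals $J_k=[a_k,b_k]$ from left to right and pick $b_0<a_1$. Choose $s$ so large that every $z_k=y_k-se_j$ has $j$-th coordinate at most $b_0$. Let $S_k$ consist of the two neurons
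\[
x\mapsto x-\ReLU(x_j-a_k)\,e_j,
\qquad\text{then}\qquad
x\mapsto x+\frac{\ReLU(x_j-b_{k-1})}{a_k-b_{k-1}}\,(z_k-a_ke_j).
\]
If $x_j\le b_{k-1}$, both ReLUs vanish and $S_k(x)=x$. If $x_j\in J_k$, the first neuron sets the $j$-th coordinate to $a_k$ and the second adds $z_k-a_ke_j$, so $S_k(x)=x-x_je_j+z_k$.

Apply $S_N,S_{N-1},\dots,S_1$ in this order. A token with $x_j\in J_k$ is fixed by each $S_l$ with $l>k$, since $x_j\le b_{l-1}$. Then $S_k$ sends it to $x-x_je_j+z_k$. Its $j$-th coordinate is now at most $b_0$, so the remaining maps fix it. A final translation by $se_j$ turns $z_k$ into $y_k$.
\end{proof}

We call $T$ the \emph{lookup on coordinate $j$ with table $J_k\mapsto y_k$}.

\paragraph{Discussions.}
For one wide layer, the lemma would be ordinary piecewise linear interpolation. A wide residual layer cannot simply be run one neuron at a time, because each neuron overwrites the input of the next. The usual remedy is to keep a copy of the input in an extra coordinate. The proof above instead parks each finished token on a half-line that no later $S_l$ touches. This is why it also works when $d=1$.

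\section{Making Universal Approximators from Lookups}
\label{sec:universal}

We first state the general theorem and then apply it to two architectures.

\subsection{Universal Approximation with One Head and One Neuron}
\label{sec:thm}

\begin{theorem}
\label{thm:main}
Let $n,d\ge1$, $p\in[1,\infty)$ and $\varepsilon>0$. Let $\mathcal D\subseteq\R^{n\times d}$ be compact and let $f:\mathcal D\to\R^{n\times d}$ be continuous. Suppose that the attention family has the following properties.
\begin{itemize}
\item \textbf{Averaging condition.} Some parametrization gives $A_{\mathrm U}(X)=\frac1n\one\one^\top$ for all $X$.
\item \textbf{Position-aware condition.} For some $v\in\R^n$ with distinct entries, some parametrization gives $A_{\mathrm U}(X)\one=v$ for all $X$.
\end{itemize}
Then some $g\in\Omega_{\mathrm U}^{1,1,1}\subseteq\Omega_{\mathrm U}^{2,1,4}$ satisfies
\[
\Bigl(\int_{\mathcal D}\|f(X)-g(X)\|_p^p\,\mathrm dX\Bigr)^{1/p}<\varepsilon,
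\]
where $\|\cdot\|_p$ is the entry-wise norm. All but two attention layers of $g$ are the identity.
\end{theorem}

The attentive condition of \cite{luo} asks that $\softmax\bigl(Xu(Xu-c\one)^\top\bigr)$ be available for every $u\in\R^{d\times 1}$ and $c\in\R$. Its case $u=0$ is the averaging condition, and the other hypotheses are unchanged. Theorem \ref{thm:main} therefore contains \cite[Theorem 3]{luo}.

The proof is in Appendix \ref{app:thm}. The position-aware layer moves the $n$ tokens into disjoint ranges, so that one table can treat them differently. Lookups then replace each entry by a power of three that records its row, its column and its approximate value. The averaging layer adds the sum of all these powers to every token. Because of the skip connection, a token holds its own powers twice and those of the other tokens once. Its ternary digits thus reveal both the quantized input and its own position, and one more lookup produces the output.

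\paragraph{Discussions.}
Some bias is needed for the theorem to be true, here as in \cite{luo}. For $n=d=1$ and $A_{\mathrm U}\equiv1$, a network without biases is positively homogeneous, so it cannot approximate the constant $1$ on $[0,1]$.

The value bias alone is enough, at the price of more attention layers. An averaging head with $W_V=0$, $c_V=1$ and $W_O=t$ translates every token by $t$. A neuron with $a=0$ is such a translation. Any other neuron is a bias-free neuron preceded by translation by $t$ and followed by translation by $-t$, where $\langle a,t\rangle=b$. So universality of $\Omega_{\mathrm U}^{1,1,1}$ also holds if \eqref{eq:ffn} is read without its bias.

\subsection{Two Universal Architectures}

The Universal RPE-based (URPE) attention of \cite{luo} is
\begin{equation}
\label{eq:urpe}
A_{\mathrm U}(X)=\softmax\bigl(XW_Q(XW_K)^\top+B\bigr)\odot C .
\end{equation}
Here $B$ is a relative positional term that can be set to zero, $C$ is a learnable Toeplitz matrix, and $\odot$ is the entry-wise product. An APE-based Transformer instead uses ordinary softmax attention and adds a learnable matrix $E$ to its input.

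\begin{proposition}
\label{prop:models}
With one head of size one and one hidden neuron per layer, both URPE-based and APE-based Transformers approximate every continuous $f:\mathcal D\to\R^{n\times d}$ arbitrarily well in $L^p(\mathcal D)$, for every compact $\mathcal D\subseteq\R^{n\times d}$ and $p\in[1,\infty)$.
\end{proposition}

The proof is in Appendix \ref{app:prop}. This recovers the universality statements of \cite[Proposition 4]{luo} and \cite[Theorem 3]{yun}.

\section{Related Work}
\label{sec:related}

\textbf{Universal approximation by Transformers.}
The plan of quantizing, giving each token a label that determines its context, and memorizing is due to Yun et al.\ \cite{yun}. Our first layer, which extracts positions through the value bias, is that of Luo et al.\ \cite{luo}. Their proof also needs a quantization lemma and four ingredients from \cite{yun,yunsparse}: the selective shift, the injectivity of iterated shifts, a value mapping lemma, and the approximation of surrogate blocks. Lemma \ref{lem:lookup}, the uniqueness of ternary expansions and a final clipping replace all five.

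The closest arguments to ours are those of Jiao et al.\ \cite{jiaoA,jiaoB}. The scheme of translating tokens apart, coding them by digits, summing by uniform attention and memorizing appears there, and Alberti et al.\ \cite{sumformer} had already used one attention layer to form a sum. Jiao et al.\ obtain approximation rates, but for larger architectures. In \cite[Theorem 1]{jiaoA} the feed-forward width grows as $\varepsilon\to0$. In \cite{jiaoB} the token dimension is doubled, and the feed-forward blocks are non-residual and use activations besides ReLU. What we add is the exact in-place lookup, together with a code that needs no second injection of positions.

Among other routes, Kajitsuka and Sato \cite{ks} use wide feed-forward layers and a separation estimate for the Boltzmann operator. Cheng et al.\ \cite{cheng} give a general criterion that does cover narrow layers; it assumes $d\ge2$ and builds on control-theoretic results for residual networks. The recent transfer principles \cite{defeo,subsume} enlarge the token dimension and then invoke approximation theorems for ordinary networks. The overview in \cite[Section 1.2]{defeo} also reports an $L^2$ rate obtained with bounded-width blocks and one active attention layer, so we claim no priority for using few attention layers.

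\medskip\noindent
\textbf{Narrow networks and sum encodings.}
Lin and Jegelka \cite{lin} proved that residual networks with one neuron per layer are universal for scalar targets, using the fact that one neuron can take a minimum or maximum with a constant. Zhou et al.\ \cite{zhou} determined the minimum block width of such networks for vector-valued $L^p$ approximation. Moving data successively while a ReLU keeps a half-space fixed is a technique from the control of neural ODEs \cite{rz}. Coding cubes by scalars, discarding thin gaps and clipping the output are familiar from minimum-width constructions \cite{park}. Encoding a set by a sum of distinct powers appears in Deep Sets \cite{deepsets}, and marking one element by a different weight appears in the Graph Isomorphism Network \cite{gin}. We borrow these ideas, but our proof invokes none of these results.

\section{Conclusion}

We proved the universal approximation theorem of Luo et al.\ from a single lookup lemma, under a weaker hypothesis and for a smaller network. Attention is used once to separate positions and once to form a sum. As in the original proof, the depth is exponential in $nd$ and the weights are very large, so the result concerns expressive power and says nothing about training.

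\begin{thebibliography}{99}\small

\bibitem{sumformer} S. Alberti, N. Dern, L. Thesing, and G. Kutyniok. Sumformer: Universal approximation for efficient Transformers. arXiv:2307.02301, 2023.

\bibitem{cheng} J. Cheng, T. Lin, Z. Shen, and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. \emph{NeurIPS}, 2025. arXiv:2506.23551.

\bibitem{defeo} F. de Feo. Approximation theory for Transformers. arXiv:2612.28866, 2026.

\bibitem{jiaoA} Y. Jiao, Y. Lai, D. Sun, Y. Wang, and B. Yan. Approximation bounds for Transformer networks with application to regression. arXiv:2504.12175, 2025.

\bibitem{jiaoB} Y. Jiao, Y. Lai, Y. Wang, and B. Yan. Transformers can overcome the curse of dimensionality: A theoretical study from an approximation perspective. arXiv:2504.13558, 2025.

\bibitem{ks} T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? \emph{ICLR}, 2024. arXiv:2307.14023.

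\bibitem{lin} H. Lin and S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. \emph{NeurIPS}, 2018. arXiv:1806.10909.

\bibitem{luo} S. Luo, S. Li, S. Zheng, T.-Y. Liu, L. Wang, and D. He. Your Transformer may not be as powerful as you expect. \emph{NeurIPS}, 2022. arXiv:2205.13401.

\bibitem{park} S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. \emph{ICLR}, 2021. arXiv:2006.08859.

\bibitem{rz} D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Review}, 65(3), 2023.

\bibitem{subsume} \emph{Transformers subsume MLPs: Direct transfer of approximation rates}. Preprint, arXiv:2612.42868.

\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem{gin} K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.

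\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020. arXiv:1912.10077.

\bibitem{yunsparse} C. Yun, Y.-W. Chang, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. $O(n)$ connections are expressive enough: Universal approximability of sparse Transformers. \emph{NeurIPS}, 2020.

\bibitem{deepsets} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov, and A. Smola. Deep Sets. \emph{NeurIPS}, 2017.

\bibitem{zhou} Q. Zhou, X. Zhou, and X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:thm}

We choose small cubes on which $f$ is nearly constant, build a network that takes a prescribed value on each cube, and bound the error.

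\subsection{Choosing the cubes}

Fix $R,M>0$ such that $\mathcal D\subseteq[-R,R]^{n\times d}$ and all entries of $f$ lie in $[-M,M]$. Let $\eta>0$. Cut $[-R,R]$ into $m$ equal intervals and shrink each slightly, to get disjoint compact intervals $I_1,\dots,I_m$. For $K\in[m]^{n\times d}$, define the cube
\[
Q_K=\{X: X_{ij}\in I_{K_{ij}}\text{ for all }i,j\}.
\]
By uniform continuity, we can take $m$ so large that each entry of $f$ varies by at most $\eta$ on each $Q_K\cap\mathcal D$. We shrink so little that the cubes cover $[-R,R]^{n\times d}$ up to a set of volume at most $\eta$. Let $Y^K$ be a value of $f$ on $Q_K\cap\mathcal D$, or $0$ if this set is empty.

\subsection{Building the network}

We construct $g$ with $g=Y^K$ on $Q_K$ for every $K$. We follow an input $X\in Q_K$ through the layers, none of which depends on $K$.

\paragraph{Step 1: separate the positions.}
Choose $\lambda$ with $\lambda|v_i-v_l|>2R$ for all $i\ne l$. Use a position-aware head with $W_V=0$, $c_V=\lambda$ and $W_O=(1,\dots,1)$. By \eqref{eq:attn}, it adds $\lambda v_i$ to every entry of token $i$, so entry $(i,j)$ now lies in $I_{K_{ij}}+\lambda v_i$. The $nm$ intervals $I_k+\lambda v_i$ are pairwise disjoint.

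\paragraph{Step 2: encode.}
Assign distinct numbers $\theta(i,j,k)\in\{1,3,9,\dots\}$ to the triples $(i,j,k)\in[n]\times[d]\times[m]$. For $j=1,\dots,d$ in turn, apply the lookup of Lemma \ref{lem:lookup} on coordinate $j$ with table
\[
I_k+\lambda v_i\ \mapsto\ \theta(i,j,k)\,e_1\qquad(i\in[n],\ k\in[m]).
\]
This erases coordinate $j$ and then adds a power of three to coordinate $1$. The coordinates after $j$, which are still to be read, are unchanged. So token $i$ ends as $c_ie_1$, where $c_i=\sum_{j}\theta(i,j,K_{ij})$.

\paragraph{Step 3: sum.}
Use an averaging head with $W_V=ne_1^\top$, $c_V=0$ and $W_O=e_1$. Token $i$ becomes $q(K,i)\,e_1$, where
\[
q(K,i)=c_i+\sum_{l=1}^n c_l
=2\sum_{j}\theta(i,j,K_{ij})+\sum_{l\ne i}\sum_{j}\theta(l,j,K_{lj}).
\]
The right side is a ternary expansion. Its nonzero digits mark exactly the triples $(l,j,K_{lj})$, so they determine $K$. Its digits equal to $2$ determine $i$. Hence the numbers $q(K,i)$ are distinct for distinct pairs $(K,i)$.

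\paragraph{Step 4: decode.}
Apply the lookup on coordinate $1$ whose table sends each point $q(K',i)$, for $K'\in[m]^{n\times d}$ and $i\in[n]$, to the $i$-th row of $Y^{K'}$. The lookup erases the only nonzero coordinate of each token, so the sequence becomes exactly $Y^K$.

\paragraph{Step 5: clip.}
For each $j\in[d]$, apply the neurons
\[
x\mapsto x-\ReLU(x_j-M)\,e_j\qquad\text{and}\qquad x\mapsto x+\ReLU(-x_j-M)\,e_j .
\]
They leave $Y^K$ unchanged. For every input, including those outside the cubes, they force all output entries into $[-M,M]$.

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Steps 1--5 define a continuous $g\in\Omega_{\mathrm U}^{1,1,1}$ that uses attention only in Steps 1 and 3. On each $Q_K\cap\mathcal D$, the entries of $f-g$ have absolute value at most $\eta$. On the rest of $\mathcal D$, which has volume at most $\eta$, they have absolute value at most $2M$. Therefore
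\[
\int_{\mathcal D}\|f(X)-g(X)\|_p^p\,\mathrm dX\le nd\,\bigl(\eta^p\vol(\mathcal D)+(2M)^p\eta\bigr),
\]
which is less than $\varepsilon^p$ for small enough $\eta$.
\end{proof}

\section{Proof of Proposition \ref{prop:models}}
\label{app:prop}

\begin{proof}
In \eqref{eq:urpe}, set $W_Q=W_K=0$ and $B=0$, so that $A_{\mathrm U}(X)=C/n$. We use the same two Toeplitz matrices as \cite{luo}. The all-one matrix gives the averaging condition. The matrix with ones on and above the diagonal and zeros below gives the position-aware condition, with $v_i=(n-i+1)/n$. So Theorem \ref{thm:main} applies.

For APE, set $E_{ij}=3Ri$, with $R$ as in Appendix \ref{app:thm}. Adding $E$ has the effect of Step 1 with $v_i=i$ and $\lambda=3R$. Softmax attention with $W_Q=W_K=0$ supplies the averaging head of Step 3, and the rest of Appendix \ref{app:thm} is unchanged.
\end{proof}

\end{document}
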